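# From Per-agent Constraints to Zero Violations: Scalable Shielding for Safe Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained multi-agent reinforcement learning (MARL) keeps each agent's expected cost small. This does not make a large team safe, because a small risk repeated over many agents and periods can make an accident almost certain. We show that a small per-agent risk can be removed altogether. Under spatial correlation decay, suppose that a local policy has risk at most $p$ per agent and period against every adaptive disturbance. If $p$ is below a threshold independent of the team size and the horizon, a stationary $\kappa$-hop shield ensures that *no agent is ever unsafe*. On a $d$-dimensional grid, $\kappa=O(\log^3(1/p))$, and each agent's expected reward changes by $O(p\log^{d+1}(1/p))$ per period. The main ingredient is a Lovász local lemma for irrevocable decisions against an adaptive adversary. It holds exactly under Shearer's condition, for every dependency graph. The resulting shield is a sequential Lagrangian advantage rule with explicit multipliers. Its radius is independent of the number $n$ of agents on networks of finite asymptotic dimension and is $O(\log^3 n)$ on arbitrary networks. Some bounded-degree networks require radius $\Omega(\log n)$.

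## 1 Introduction

A vehicle fleet, a power network or a robot swarm is safe only when all of its members are safe. A scalable safety guarantee should therefore cover the whole team for as long as it operates. Its demands on each member should not grow with the team.

The literature offers two approaches. Shields [4, 5, 6] block dangerous actions and can exclude violations altogether, but they must first solve a joint safety problem or find local obligations that imply a solution. Constrained Markov games [2, 3] bound each agent's expected cost. They suit policy optimization, but their guarantee weakens with scale. If $n$ agents each fail with probability $p$ per period, a union bound over $t$ periods needs $p<1/(nt)$.

Zhang et al. [1] proposed making the second approach scalable by combining sequential updates, truncated advantages and spatial correlation decay. Their guarantees concern expected costs, and they left open how communication trades off against performance. We show that the same three ingredients can connect the two approaches: a policy with small expected costs yields a local shield with no violations.

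The Lovász local lemma [11] suggests such a result, since it avoids many rare and weakly dependent events at once. However, disturbances arrive after the actions and may react to them, and past actions cannot be resampled. This adaptivity breaks the usual proof of the lemma, as Pegden [16] explains. Our contributions are as follows.

- We prove a local lemma for this setting (Theorem 3.2). A sequential rule satisfies all requirements surely whenever their local risks meet Shearer's condition. There is no loss in the number of alternations between actions and disturbances, and the condition is sharp (Theorem 3.3).
- We implement the rule with $\kappa$-hop communication over an infinite horizon (Theorem 3.5). Under correlation decay, this turns per-agent constraints into zero violations while nearly preserving every agent's reward (Theorem 3.7).
- We show that a restriction on the network is necessary for a constant radius (Proposition 4.2).

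## 2 Preliminaries

### 2.1 Constrained Markov game

The agents $\mathcal N=\{1,\dots,n\}$ are the vertices of a graph $\mathcal G$ with distance $d$. Let $\mathcal N^i_r$ be the ball of radius $r$ around $i$, and let $n_r=\max_i|\mathcal N^i_r|$. Agent $i$ has a finite action set and a state space $\mathcal S^i$ with a metric $\delta\le1$. From a fixed $s_0$, the state evolves by
$$s_{t+1}=F(s_t,a_t,w_t),$$
where the disturbance $w_t$ lies in a finite set. The history is $h_t=(a_0,w_0,\dots,a_{t-1},w_{t-1})$.

A *disturbance rule* specifies the law of $w_t$ given $(h_t,a_t)$. The *nominal* rule draws each $w_t$ independently from a law $\nu$. Every finite Markov game can be written in this form.

The *base policy* is a product $\pi(a|s)=\prod_i\pi^i(a^i|s)$. Rewards $R^i$ and costs $C^i$ are $\Lambda$-Lipschitz maps $\mathcal S^i\to[0,1]$. Agent $i$ is *unsafe* when $C^i(s^i)=1$. With the discrete metric, $C^i$ can be the indicator of the unsafe set. For continuous states, it is a ramp around that set. The return is
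$$J(\pi)=\frac1n\sum_i\sum_{t\ge0}\gamma^t\,\mathbb E_{\pi,\nu}R^i(s^i_t),\qquad\gamma\in[0,1).$$
For $p>0$, the per-agent constraint is
$$\mathbb E_\pi C^i(s^i_t)\le p\quad\text{for all } i,\ t \text{ and all disturbance rules.}\tag{1}$$
A bound under $\nu$ alone cannot suffice for zero violations, because a rare disturbance might cause harm whatever the agents do.

A *$\kappa$-hop shield* is a policy of the following form. Each agent draws a private random number in each period, and $a^i_t$ is a function of $t$ and of the current states and random numbers in $\mathcal N^i_\kappa$. The shield is *stationary* if this function does not depend on $t$.

### 2.2 Spatial correlation decay

The following assumptions serve only to derive local certificates from (1). Theorems 3.2, 3.3 and 3.5 do not use them.

**Assumption 2.1** (Dynamics). There are $\xi\ge1$ and $\beta>0$ such that, whenever $(s,a)$ and $(s',a')$ agree on $\mathcal N^i_r$,
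$$\delta\big(F^i(s,a,w),F^i(s',a',w)\big)\le\xi e^{-\beta r}\quad\text{for all }w.$$

**Assumption 2.2** (Closed loop). There is a nonnegative matrix $W$ with $\max_i\sum_je^{\beta d(i,j)}W^{ij}\le\zeta<1$ such that, for all $s,s'$, some coupling $(a,a')$ of $\pi(\cdot|s)$ and $\pi(\cdot|s')$ satisfies
$$\mathbb E\max_w\delta\big(F^i(s,a,w),F^i(s',a',w)\big)\le\sum_jW^{ij}\delta(s^j,s'^j)\quad\text{for all }i.$$

Assumption 2.2 has the weighted Dobrushin form used in [1, 3]. It is stronger in holding for each disturbance and in requiring $\zeta<1$. For finite episodes, any finite $\zeta$ is allowed (Remark 3.8).

### 2.3 Shearer's condition

Let $\Gamma$ be a graph on a set $\mathcal U$, and let $\Gamma[u]$ consist of $u$ and its neighbors. For a finite $S\subseteq\mathcal U$ and a vector $v\ge0$, define
$$q_S(v)=\sum_{\substack{I\subseteq S\\ I\text{ independent}}}(-1)^{|I|}\prod_{u\in I}v_u,\qquad \Phi_{Y,S}(v)=\frac{q_{S\setminus Y}(v)}{q_S(v)}.$$
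We call $v$ *admissible on $S$* if $q_X(v)>0$ for all $X\subseteq S$. This is Shearer's condition [12]. It implies $v_u<1$ for all $u\in S$. If all $|\Gamma[u]|\le M$, where $M\ge2$, it holds whenever all $v_u\le1/(eM)$ (Lemma A.1).

## 3 Scalable shielding

We first determine when local risks guarantee the existence of a safe policy. We then make that policy local and apply it to constraint (1).

### 3.1 Truncated critics and sequential advantages

A *requirement* $u$ consists of a set of violating histories and a *scope* $\sigma_u$, which is a set of agent–time pairs. For a scope $\sigma$, write $a^\sigma_t=(a^j_t:(j,t)\in\sigma)$.

**Definition 3.1.** A *critic* with scope $\sigma$ is a pair of nonnegative functions $V,Q$ satisfying
$$\mathbb E_{a_t\sim\pi}Q(h_t,a^\sigma_t)\le V(h_t),\qquad V(h_{t+1})\le Q(h_t,a^\sigma_t)\tag{2}$$
for all $h_t,a_t,w_t$. A critic with scope $\sigma_u$ *certifies $u$ at level $p_u$* if $V(h_0)\le p_u$ and $V\ge1$ on violating histories. A *nominal critic* need satisfy the second inequality only on average over $w_t\sim\nu$.

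By dynamic programming, the least certifiable level is the *local risk* of $u$. This is the worst-case probability of violation when the actions in the scope follow $\pi$ and an adversary, having seen them, chooses everything else.

Suppose that the agents in a set $O$ have acted in the current period. Let $Q^O$ be the average of $Q$ over the remaining actions under $\pi$. If $i$ acts next, its sequential advantage [7] is
$$A^i(a^i)=Q^{O\cup\{i\}}-Q^O.$$
It has mean zero under $\pi^i$ and vanishes unless $(i,t)\in\sigma$.

Let $\mathcal U$ be a finite set of requirements with critics $(V_u,Q_u)$. Let $\Gamma$ join two requirements when their scopes intersect. In each period the agents act in turn, and agent $i$ samples from
$$\hat\pi^i(a)\ \propto\ \pi^i(a|s_t)\Big[1-\sum_u\lambda_uA^i_u(a)\Big]_+,\qquad\lambda_u=\Phi_{\Gamma[u],\mathcal U}\big((Q^O_{u'})_{u'\in\mathcal U}\big).\tag{3}$$
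Thus the base policy is tilted by a Lagrangian cost advantage, whose multipliers are recomputed from the current risks.

**Theorem 3.2** (Adaptive local lemma). *Suppose that the requirements are certified at levels $\mathbf p=(p_u)$ admissible on $\mathcal U$.*

*(a) Under $\pi$ and any disturbance rule, the probability that no requirement is ever violated is at least $q_{\mathcal U}(\mathbf p)>0$.*

*(b) For every disturbance sequence, rule (3) is well defined and never violates a requirement.*

*(c) Let $(V,Q)$ be any nominal critic with scope $\sigma$, and let $Y=\{u:\sigma_u\cap\sigma\ne\emptyset\}$. Then, for every $t$,*
$$\mathbb E_{\hat\pi,\nu}V(h_t)\le V(h_0)\,\Phi_{Y,\mathcal U}(\mathbf p).$$

The proof is in Appendix B.1. The theorem assumes nothing about the dynamics, and the scopes may be infinite. The rule does not depend on the critic in (c), so that bound holds for all rewards and secondary costs at once.

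**Theorem 3.3** (Sharpness). *Let $(N_u)_{u\in\mathcal U}$ be any finite family of sets of agents, with scopes $\sigma_u=N_u\times\mathbb N$. If $\mathbf p$ is not admissible, there are a finite game, a base policy and requirements certified at levels $\mathbf p$ such that every policy violates a requirement.*

The proof is in Appendix B.2. Every finite graph is the intersection graph of such a family, so the threshold is exact for every $\Gamma$. By [12], the uniform threshold over graphs of maximum degree $D\ge2$ is $(D-1)^{D-1}/D^D$.

### 3.2 Shielding with $\kappa$-hop communication

The multipliers in (3) are global, and the agents act one at a time. We now remove both features. From here on, $\pi^i$ depends only on the states in $\mathcal N^i_{\kappa_0}$.

**Definition 3.4.** Let $r,T\ge1$ be integers. An *$(r,T,p)$-local family* has one requirement $u=(i,\tau)$ for each agent $i$ and time $\tau\ge1$, with these properties.

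- Its violating histories have length $\tau$.
- Its scope is $\mathcal N^i_r\times\{t\ge0:\tau-T\le t<\tau\}$.
- It is certified at level $p$ by a critic that equals $p$ for $t<\tau-T$ and depends on $h_t$ only through $t$ and the current states in $\mathcal N^i_{r+\kappa_0}$.

The family is *stationary* if its critics depend on $t$ and $\tau$ only through $\tau-t$.

For such a family, $\Gamma$ joins $(i,\tau)$ to $(j,\tau')$ when $d(i,j)\le2r$ and $|\tau-\tau'|<T$. Hence $|\Gamma[u]|\le2Tn_{2r}$.

A *$(\chi,b,L)$-decomposition* partitions the agents into clusters of diameter at most $L$, measured in $\mathcal G$. Each cluster has one of $\chi$ colors, and distinct clusters of the same color are more than $b$ apart. Fix $\chi$ and a function $L(\cdot)$ such that $\mathcal G$ has a $(\chi,b,L(b))$-decomposition for every $b$.

**Theorem 3.5** (Local shield). *Consider an $(r,T,p)$-local family and $\varepsilon\in(0,1)$. Suppose that the constant vector $p^{1-\varepsilon}$ is admissible on every finite set. Put*
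$$m=\lceil360\chi T/\varepsilon\rceil,\qquad b=(4m+6)r,\qquad\kappa=\chi\big(L(b)+b+\kappa_0\big).\tag{4}$$
*Then Algorithm 1 is a $\kappa$-hop shield that never violates a requirement, for any disturbance sequence. It is stationary if the family is. For every nominal critic with the scope of $u=(i,\tau)$,*
$$\mathbb E_{\hat\pi,\nu}V(h_\tau)\le V(h_0)\sup_{S\text{ finite}}\Phi_{\Gamma[u],S}(p^{1-\varepsilon}).\tag{5}$$

The proof is in Appendix B.3. Locality therefore costs an arbitrarily small slack in the sharp condition. Correlation decay supplies the critics.

**Proposition 3.6.** *Let Assumptions 2.1 and 2.2 and constraint (1) hold. Choose $r,T\ge1$ with*
$$\Lambda\Big(\zeta^T+\frac{\xi e^{-\beta r}}{1-\zeta}\Big)\le p.\tag{6}$$
*Then the requirements $C^i(s^i_\tau)<1$ form a stationary $(r,T,2p)$-local family. Moreover, for every $\Lambda$-Lipschitz $f:\mathcal S^i\to[0,1]$ and $\tau\ge1$, some nominal critic with the scope of $(i,\tau)$ satisfies*
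$$V(h_\tau)=f(s^i_\tau),\qquad V(h_0)\le\min\{1,\ \mathbb E_{\pi,\nu}f(s^i_\tau)+p\}.$$

The proof is in Appendix B.4. Combining these results gives the main theorem.

**Theorem 3.7** (Zero violations). *Under the hypotheses of Proposition 3.6, suppose that*
$$\theta:=4e^2\,p\,T\,n_{2r}\le1.$$
*Let $\kappa$ be given by (4) with $\varepsilon=1/\ln(1/(2p))$. Then there is a stationary $\kappa$-hop shield $\hat\pi$ such that:*

*(a) For every disturbance sequence, no agent is unsafe at any time.*

*(b) For every $i$ and $t$, $\ |\mathbb E_{\hat\pi,\nu}R^i(s^i_t)-\mathbb E_{\pi,\nu}R^i(s^i_t)|\le4\theta$. In particular, $|J(\hat\pi)-J(\pi)|\le4\theta/(1-\gamma)$.*

The proof is in Appendix B.5. With the decay constants fixed, (6) holds for $T=O(\log(1/p))$ and $r=\beta^{-1}\ln(1/p)+O(1)$. If $n_k=O(e^{ck})$ with $c<\beta/2$, then $\theta\to0$ as $p\to0$, uniformly in $n$. The decompositions in Appendix B.6 give the following radii.

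| Network | Radius $\kappa$ |
|---|---|
| $d$-dimensional grid, where $\theta=O(p\log^{d+1}(1/p))$ | $O(\log^3(1/p))$ |
| Finite asymptotic dimension, including planar graphs and polynomial growth | independent of $n$ |
| Arbitrary, with $p,r,T,\kappa_0$ fixed | $O(\log^3n)$ |

The theorem applies to any iterate of a learning algorithm that meets its hypotheses. If two such iterates improve the return by more than $8\theta/(1-\gamma)$, their shielded versions also improve it, and both have zero violations.

**Remark 3.8.** For an episode of $T$ periods, $\zeta$ may be any finite number, and (1) is needed only for $t\le T$. Replace (6) by $\Lambda\xi e^{-\beta r}\sum_{l<T}\zeta^l\le p$. Theorem 3.7(a) and the per-period bound in (b) then hold for $t\le T$, with a time-dependent shield. See Appendix B.4.

### 3.3 Algorithm

Set $\eta=120/m^2$ and $H=(2m+3)T$. Period $t$ has $\chi$ phases, one per color. During phase $c$, requirement $u=(i,\tau)$ with $\tau>t$ has exponent
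$$\alpha_u=\begin{cases}(1-\varepsilon)(1+\eta)^{\chi(t+H-\tau)+c},&\tau\le t+H,\\ 1-\varepsilon,&\tau>t+H.\end{cases}\tag{7}$$
Its *inflated risk* is $v_u=(Q_u^O)^{\alpha_u}$. Each phase uses up a little of the inflation, which compensates for ignoring distant requirements. A cluster $P$ consults only the finite set
$$S_P=\{(j,\tau):d(j,P)\le(4m+5)r,\ t<\tau\le t+H\}.$$

**Algorithm 1** (period $t$). For $c=1,\dots,\chi$, all clusters $P$ of color $c$ do the following in parallel.

1. Read the current states, and the actions from earlier phases, within distance $b+\kappa_0$ of $P$.
2. Take the agents $i\in P$ in a fixed order. Let $v(a)$ be the inflated risks that would result from $a^i_t=a$. Sample $a^i_t$ with probability proportional to $\pi^i(a|s_t)\,[q_{S_P}(v(a))]_+$.

Always choosing the first action of positive probability gives a deterministic $\kappa$-hop policy with the same safety guarantee. Sampling is used only to preserve rewards.

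## 4 Examples

We give two analytic examples, with proofs in Appendix C.

### 4.1 Switching loads

Device $j$ receives a request $x^j_t$ from a finite subset of $[0,1]$, chosen by the disturbance. It must then switch off or on, so $a^j_t\in\{0,1\}$. Each site accumulates the nearby imbalance:
$$y^i_{t+1}=\rho y^i_t+\sum_{j\in\mathcal N^i_1}(a^j_t-x^j_t),\qquad y^i_0=0,\quad\rho\in(0,1).$$
Put $\Delta=n_1\ge2$, $\mu=1/(1-\rho)$ and $T=\lceil\mu\ln(\Delta\mu)\rceil$. The base policy switches on with probability $x^j_t$.

**Proposition 4.1.** *Algorithm 1, with $r=1$, $\kappa_0=0$ and $\varepsilon=1/2$, can enforce*
$$|y^i_t|<\bar y:=1+\sqrt{\Delta\mu\ln(8T\Delta^2)}$$
*for all sites, all times and all adaptive requests.*

For comparison, under the base policy with requests $1/2$, the imbalance almost surely reaches order $\Delta\mu$. Applying the classical local lemma separately to each period's imbalance gives order $\mu\sqrt{\Delta\log\Delta}$.

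### 4.2 A network that needs a growing radius

**Proposition 4.2.** *For every $\theta_0\in(0,1]$, there are arbitrarily large bounded-degree games that satisfy the hypotheses of Theorem 3.7 with fixed constants and $\theta\le\theta_0$, in which every shield with property (a) has $\kappa=\Omega(\log n)$.*

## 5 Related work

### 5.1 Safe MARL

Constrained policy optimization [1, 2] and primal-dual methods [3] control expected costs or functions of occupancy measures. We take the sequential advantage from [7] and the idea of truncating it spatially from [1], but use none of their performance theorems.

Multi-agent shields are synthesized from safety games [4], decentralized from a joint shield [5], or assembled from local contracts [6]. To our knowledge, no earlier result derives a zero-violation shield from a per-agent risk bound that is independent of both the team size and the horizon.

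### 5.2 Decentralized training

Correlation decay underlies scalable actor-critic methods [8] and localized policy iteration [9]. Chakraborty et al. [10] formulate it through a policy-dependent influence matrix, as Assumption 2.2 does. These works bound errors in values or returns. An additive error per agent does not by itself exclude a violation somewhere in the team.

### 5.3 The local lemma

The closest method is due to Harvey, Srivastava and Vondrák [15]. They use $q_{\mathcal U}$ as a pessimistic estimator to round the variables of a *static* instance one at a time. Theorem 3.2 carries that idea over to critics and adaptive disturbances. Its randomized rule gives a causal counterpart of the distribution bound for resampling in [17]. The recursion in Appendix A is standard [13, 14]. The scale $1/m^2$ in Lemma A.3 matches the square-root correlation decay of [15].

Pegden [16] obtains winning strategies in sequence games from a lefthanded local lemma, in which events depend on earlier events that overlap them in time. When $n$ agents act in every period, that dependency degree grows with $n$. Brandt, Grunau and Rozhoň [19] fix variables in an arbitrary order under the exponential condition $p<2^{-D}$. Fixing them in stages, as in [20], loses a factor of order $D$ per stage, which here would be exponential in $T$. Our condition is $p=O(1/D)$.

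The dynamic local lemma of [18] tolerates adaptive updates by changing earlier assignments, which a controller cannot do. Shearer's condition is generally not tight for static events determined by independent variables [26], in contrast to Theorem 3.3. Our agents own their decisions on a fixed schedule, so we make no claim about Beck's neighborhood conjecture for positional games [25].

## 6 Conclusion

Local risks guarantee a policy without violations exactly when they satisfy Shearer's condition. Under correlation decay, a per-agent risk budget that does not shrink with the team is therefore enough to keep the whole team safe forever. On networks of finite asymptotic dimension, a constant communication radius suffices, and rewards are nearly unchanged.

## A Preliminary lemmas

An independent set contains at most one vertex of a clique $K$. Hence
$$q_X=q_{X\setminus K}-\sum_{u\in K\cap X}v_u\,q_{X\setminus\Gamma[u]}.\tag{8}$$

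Fix an order on $\mathcal U$. A *node* is a pair $\omega=(u,X)$ with $u\in X\subseteq S$. If $u_1,u_2,\dots$ are the neighbors of $u$ in $X$, in order, its *children* are the nodes $(u_j,X\setminus\{u,u_1,\dots,u_{j-1}\})$. Put $x_{u,X}=1-q_X/q_{X\setminus\{u\}}$. If $q$ is positive on the proper subsets of $X$, then (8) and telescoping give
$$x_{u,X}=v_u\frac{q_{X\setminus\Gamma[u]}}{q_{X\setminus\{u\}}}=v_u\prod_{\omega'\text{ child}}(1-x_{\omega'})^{-1}.\tag{9}$$
Similarly, listing $Y\cap S$ as $u_1,u_2,\dots$, an admissible vector satisfies
$$\Phi_{Y,S}=\prod_j\big(1-x_{u_j,\,S\setminus\{u_1,\dots,u_{j-1}\}}\big)^{-1}.\tag{10}$$

The first lemma collects standard facts [13].

**Lemma A.1.**

*(i) Suppose that numbers $y_\omega\in[0,1)$ satisfy $y_{u,X}\ge v_u\prod_{\omega'\text{ child}}(1-y_{\omega'})^{-1}$ at every node. Then $v$ is admissible on $S$, and $0\le x_\omega\le y_\omega$.*

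*(ii) If $v$ is admissible on $S$, $0\le v'\le v$ and $S'\subseteq S$, then $v'$ is admissible on $S'$, and $1\le\Phi_{Y,S'}(v')\le\Phi_{Y,S}(v)$.*

*(iii) If all $|\Gamma[u]|\le M$, where $M\ge2$, and all $v_u\le\bar p\le1/(eM)$, then $v$ is admissible, and $\Phi_{Y,S}(v)\le4^{e\bar p|Y|}$.*

*Proof.* (i) Induct on $|X|$. Children have smaller sets, so (9) gives $0\le x_{u,X}\le y_{u,X}<1$. Hence $q_X=q_{X\setminus\{u\}}(1-x_{u,X})>0$.

(ii) Deleting a vertex is the same as setting its coordinate to zero. Apply (i) to $v'\mathbf 1_{S'}$ with $y=x(v)$, and use (10).

(iii) Apply (i) with $y_\omega=e\bar p$, using $(1-1/M)^{M-1}\ge1/e$. Then use (10) and $(1-y)^{-1}\le4^y$ for $0\le y\le1/2$. ∎

**Lemma A.2** (One decision). *Let $v$ be admissible on $S$, let $K\subseteq S$ be a clique, and let $a$ have law $\pi$ on a finite set. Suppose that $v(a)\ge0$ agrees with $v$ outside $K$ and that $\mathbb Ev(a)\le v$. Then:*

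*(i) $\mathbb E[q_S(v(a))]_+\ge q_S(v)>0$. Thus $\hat\pi(a)\propto\pi(a)[q_S(v(a))]_+$ is well defined.*

*(ii) If $q_S(v(a))>0$, then $v(a)$ is admissible on $S$.*

*(iii) If $f(a)\ge0$, and either $f$ is constant or $K\subseteq Y$, then*
$$\mathbb E_{\hat\pi}\big[f(a)\Phi_{Y,S}(v(a))\big]\le\mathbb E_\pi[f]\;\Phi_{Y,S}(v).$$

*Proof.* Unmarked expectations are under $\pi$. For $X\subseteq S$, equation (8) gives
$$q_X(v(a))=q_{X\setminus K}(v)\,\big(1-\ell_X(a)\big),\qquad\ell_X(a)=\sum_{u\in K\cap X}v_u(a)\,\Phi_{\Gamma[u],X\setminus K}(v).$$
This expression is affine and nonincreasing in the coordinates in $K$, which proves (i). Lemma A.1(ii) gives $0\le\ell_X\le\ell_S$, which proves (ii).

For (iii), write $\ell=\ell_S$, $\ell'=\ell_{S\setminus Y}$ and $c=\Phi_{Y,S\setminus K}(v)$. Then $\mathbb E[1-\ell]_+\ge1-\mathbb E\ell>0$, and
$$\mathbb E_{\hat\pi}\big[f\,\Phi_{Y,S}(v(a))\big]=c\,\frac{\mathbb E\big[f\,(1-\ell')\mathbf 1_{\ell<1}\big]}{\mathbb E[1-\ell]_+}.$$
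If $K\subseteq Y$, then $\ell'=0$, so the fraction is at most $\mathbb Ef/(1-\mathbb E\ell)$. If $f\equiv1$, then $\ell'\le\ell$ bounds the fraction by
$$1+\frac{\mathbb E[(\ell-\ell')\mathbf 1_{\ell<1}]}{\mathbb E[1-\ell]_+}\le1+\frac{\mathbb E[\ell-\ell']}{1-\mathbb E\ell}=\frac{1-\mathbb E\ell'}{1-\mathbb E\ell}.$$
In both cases the expectation is at most $\mathbb E[f]\,\Phi_{Y,S}(\mathbb Ev(a))$. Lemma A.1(ii) completes the proof. ∎

Write $\mathrm{Ball}_k(u)$ for the ball of radius $k$ in $\Gamma$.

**Lemma A.3** (Localization). *Let $m\ge1$ and $\eta=120/m^2$. Suppose that $v$ is admissible on $S\cap\mathrm{Ball}_m(u)$ for every $u\in S$. Then the coordinatewise power $v^{1+\eta}$ is admissible on $S$.*

*Moreover, suppose that $v$ is admissible on a set $B\subseteq S$ containing $S\cap\mathrm{Ball}_m(u)$ for all $u\in Y\cap S$. Then $\Phi_{Y,S}(v^{1+\eta})\le\Phi_{Y,B}(v)$.*

*Proof.* Delete the vertices with $v_u=0$.

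*Truncated recursions.* Define
$$x^1_{u,X}=v_u,\qquad x^{k+1}_{u,X}=v_u\prod_{\omega'\text{ child}}(1-x^k_{\omega'})^{-1}.$$
We claim that for $1\le k\le m+1$ these numbers are well defined and satisfy
$$0<x^k_{u,X}\le x_{u,X\cap B'}(v)<1\tag{11}$$
whenever $v$ is admissible on $B'$ and $S\cap\mathrm{Ball}_{k-1}(u)\subseteq B'\subseteq S$. Such a set $B'$ exists by hypothesis. The case $k=1$ follows from (9). For $k>1$, the children of $(u,X\cap B')$ are the children of $(u,X)$ with their sets intersected with $B'$. Also, $B'$ contains $S\cap\mathrm{Ball}_{k-2}(u_j)$ for each neighbor $u_j$. Induction and (9) prove the claim.

Let $z^k_\omega=\ln x^k_\omega$ and $g(z)=-\ln(1-e^z)$ for $z<0$. Fix $\omega=(u,X)$, and put $G_0=0$ and $G_k=\sum_{\omega'\text{ child}}g(z^k_{\omega'})$. For $0\le k\le m$, we have
$$z^{k+1}_\omega=\ln v_u+G_k,\qquad0\le G_k\le\ln(1/v_u).\tag{12}$$

*Weights on the depths.* For $1\le k\le m$, put $\psi_k=\min(k,m+1-k)$ and $\varphi_k=\psi_k^2/\Psi$, where
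$$\Psi=\sum_{k=1}^m\psi_k^2\ge\int_0^m\min(x,m-x)^2\,dx=\frac{m^3}{12}.$$
Set $\psi_{m+1}=\psi_1$ and $\varphi_{m+1}=\varphi_1$. Since $|\psi_k-\psi_{k+1}|\le1$ and $\psi_k+\psi_{k+1}\le3\psi_{k+1}$,
$$\sum_{k=1}^m\frac{\varphi_k^2}{\varphi_{k+1}}=1+\sum_{k=1}^m\frac{(\varphi_k-\varphi_{k+1})^2}{\varphi_{k+1}}\le1+\frac{9m}{\Psi}\le1+\frac{108}{m^2}.$$

*Averaging.* At every node, define $z_\omega=\sum_{k=1}^m\varphi_kz^k_\omega<0$. The function $g(z)=\sum_{l\ge1}e^{lz}/l$ is log-convex, so $\sqrt g$ is convex. Jensen's inequality and Cauchy–Schwarz give
$$g(z_{\omega'})\le\Big(\sum_{k=1}^m\varphi_k\sqrt{g(z^k_{\omega'})}\Big)^2\le\Big(1+\frac{108}{m^2}\Big)\sum_{k=1}^m\varphi_{k+1}\,g(z^k_{\omega'}).$$
By (12), $\sum_{k=1}^{m-1}\varphi_{k+1}G_k=z_\omega-\ln v_u$. Sum the last display over the children of $\omega$, and use (12) and $\varphi_{m+1}\le12/m^3$:
$$\sum_{\omega'\text{ child}}g(z_{\omega'})\le z_\omega-\ln v_u+\Big(\frac{12}{m^3}+\frac{108}{m^2}\Big)\ln\frac1{v_u}\le z_\omega-(1+\eta)\ln v_u.$$
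Thus $y_\omega=e^{z_\omega}$ satisfies Lemma A.1(i) for $v^{1+\eta}$, which is therefore admissible.

For $u\in Y\cap S$, Lemma A.1(i) and (11) give $x_{u,X}(v^{1+\eta})\le y_{u,X}\le x_{u,X\cap B}(v)$. Substituting in (10) proves the second assertion. ∎

## B Supplementary materials for Section 3

### B.1 The proof of Theorem 3.2

During period $t$, let the coordinate $v_u$ pass through the values
$$V_u(h_t),\quad Q_u^{\emptyset},\quad Q_u^{\{1\}},\quad\dots,\quad Q_u^{\mathcal N},\quad V_u(h_{t+1}).$$
Initially $v\le\mathbf p$, so $v$ is admissible. By (2), the first and last steps of a period cannot increase any coordinate, whatever the disturbance. By Lemma A.1(ii), these steps preserve admissibility and do not increase any $\Phi_{Y,\mathcal U}$. In particular, they do not decrease $q_{\mathcal U}=1/\Phi_{\mathcal U,\mathcal U}$.

When agent $i$ acts, only the coordinates in $K=\{u:(i,t)\in\sigma_u\}$ change. This set is a clique, and the changes have mean zero under $\pi^i$. So Lemma A.2 applies. By (8),
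$$q_{\mathcal U}(v(a))=q_{\mathcal U}(v)\Big(1-\sum_u\lambda_uA^i_u(a)\Big).$$
Hence (3) is the distribution in that lemma.

(b) By Lemma A.2(i)–(ii), $v$ stays admissible under $\hat\pi$. Thus $V_u(h_t)<1$ for all $u$ and $t$, and no history is violating.

(a) Let $Z=q_{\mathcal U}(v)$ while $v$ has been admissible at every step, and $Z=0$ afterwards. Under $\pi$, Lemma A.2(i)–(ii) make $Z$ a submartingale. It lies in $[0,1]$ and starts at or above $q_{\mathcal U}(\mathbf p)$. So $v$ stays admissible for any given number of steps with probability at least $q_{\mathcal U}(\mathbf p)$. Let that number tend to infinity.

(c) Let $f$ pass through the corresponding values of the nominal critic, and put $Z'=f\,\Phi_{Y,\mathcal U}(v)$. When $i$ acts, either $(i,t)\notin\sigma$ and $f$ is unchanged, or $K\subseteq Y$. In both cases, $f$ keeps its mean under $\pi^i$. Lemma A.2(iii) shows that $Z'$ does not increase in conditional expectation under $\hat\pi$.

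At the other steps, $\Phi_{Y,\mathcal U}(v)$ does not increase on any path, and $f$ does not increase in conditional expectation. Thus $Z'$ is a supermartingale, and $\Phi_{Y,\mathcal U}\ge1$ gives the claim. ∎

### B.2 The proof of Theorem 3.3

Every agent has actions $\{0,1\}$ and holds a copy of a state vector $v$, initially $\mathbf p$. Requirement $u$ is violated when $v_u\ge1$, and the state is then frozen.

Suppose that $v$ is not admissible and that all its coordinates are below one. Fix a minimal $S$ with $q_S(v)\le0$. Minimality gives $v_u>0$ on $S$. The set $S$ is not independent, since otherwise $q_S=\prod_{u\in S}(1-v_u)>0$. Choose adjacent $u,u'\in S$ and an agent $i\in N_u\cap N_{u'}$. By (8) and minimality,
$$q_S=q_{S\setminus\{u,u'\}}-cv_u-c'v_{u'},$$
where $c,c'>0$ do not depend on $v_u$ or $v_{u'}$.

Let $\vartheta=cv_u/(cv_u+c'v_{u'})$, and let $\pi^i$ play $1$ with probability $\vartheta$. Action $1$ replaces $(v_u,v_{u'})$ by $(v_u/\vartheta,0)$. Action $0$ replaces it by $(0,v_{u'}/(1-\vartheta))$. All other coordinates stay fixed, and other agents' actions have no effect.

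Each coordinate is a martingale that changes only through actions in its scope. It is therefore a critic certifying its requirement at level $p_u$.

Both actions preserve $q_S\le0$ and reduce the number of positive coordinates. A non-admissible vector with all coordinates below one has at least two positive coordinates. So a violation occurs within $|\mathcal U|-1$ periods, whatever the agents do. Only finitely many states are reachable. ∎

### B.3 The proof of Theorem 3.5

**Exponents.** Since $H\le3mT$, we have $\eta\chi H\le360\chi T/m\le\varepsilon$. Hence
$$1-\varepsilon\le\alpha_u\le(1-\varepsilon)e^{\varepsilon}\le1.$$
By concavity, the inflated risks satisfy $\mathbb E_{\pi^i}v(a)\le v$ at each decision.

Let $\mathcal U_t=\{(j,\tau):t<\tau\le t+H\}$. Before the first phase of a period, use (7) with $c=0$. This agrees with the exponents at the end of the preceding period. Starting a phase then replaces $v$ by $v^{1+\eta}$ on $\mathcal U_t$ and changes nothing else.

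**Geometry.** For $u=(i,\tau)$, define the box
$$B_{u,t}=\{(j,\tau'):\ d(i,j)\le2r(m+1),\ |\tau'-\tau|\le T(m+1),\ \tau'>t\}.$$
It contains every $(j,\tau')\in\mathrm{Ball}_{m+1}(u)$ with $\tau'>t$. The decisions of cluster $P$ change only coordinates in
$$K_P=\{(j,\tau'):\ d(j,P)\le r,\ t<\tau'\le t+T\}.$$
The triangle inequality and the choices of $H$ and $b$ give two facts.

- (G1) If $B_{u,t}$ meets $K_P$, then $B_{u,t}\subseteq S_P\subseteq\mathcal U_t$.
- (G2) If $P\ne P'$ have the same color, then $S_P\cap K_{P'}=\emptyset$.

By (G2), running the clusters of one color in parallel is the same as running them in sequence.

**Safety.** We show that, between phases, $v$ is admissible on every box. Initially this holds because $v\le p^{1-\varepsilon}$.

Suppose that it holds before a phase. Lemma A.3 shows that, after the exponents are raised, $v$ is admissible on $\mathcal U_t$ and hence on each $S_P$. By Lemma A.2 and (G2), all decisions of the phase are well defined and preserve admissibility on each $S_P$ of the current color. By (G1), $v$ is then admissible on every box that meets one of the corresponding sets $K_P$. In any other box, the coordinates were below one and only their exponents changed. They have therefore not increased, and $v$ is admissible there too.

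After the last phase, (2) shows that passing to the next period cannot increase a coordinate, whatever the disturbance. The boxes only shrink, so the invariant persists. For $u=(i,t+1)$, admissibility after the last phase gives $V_u(h_{t+1})\le Q_u^{\mathcal N}<1$. Thus $u$ is not violated.

**The bound (5).** Fix $u=(i,\tau)$ and $Y=\Gamma[u]$. Let $f$ be the running value of the nominal critic, as in Appendix B.1. For $t<\tau$, put $Z=f\,\Phi_{Y,B_{u,t}}(v)$ between phases. Note that $u\in B_{u,t}$, and that cluster $P$ can change $f$ only if $u\in K_P$.

Consider one phase. If $B_{u,t}$ meets no $K_P$ of the current color, then $f$ is unchanged and $Z$ does not increase.

Otherwise, suppose that it meets $K_P$. Let $v^-$ and $v^+$ be the vectors before and after the exponents are raised. Lemmas A.1(ii) and A.3, with $B=B_{u,t}$, give
$$\Phi_{Y,S_P}(v^+)\le\Phi_{Y,\mathcal U_t}(v^+)\le\Phi_{Y,B_{u,t}}(v^-).$$
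By Lemma A.2(iii), $f\,\Phi_{Y,S_P}(v)$ is a supermartingale over the decisions of $P$. By (G1) and (G2), the other clusters change neither factor. At the end of the phase, $\Phi_{Y,B_{u,t}}\le\Phi_{Y,S_P}$. So $Z$ does not increase in conditional expectation over the phase.

Between periods, the second factor of $Z$ does not increase on any path, and $f$ does not increase in conditional expectation under $\nu$. Since the second factor is at least one,
$$\mathbb E_{\hat\pi,\nu}V(h_\tau)\le V(h_0)\,\Phi_{Y,B_{u,0}}(p^{1-\varepsilon}).$$

**Locality.** The risks on $S_P$ depend only on states and earlier actions within distance $(4m+5)r+r+\kappa_0=b+\kappa_0$ of $P$. Each phase therefore adds at most $L(b)+b+\kappa_0$ to the radius of dependence, which gives (4). The exponents depend on time only through $\tau-t$, so a stationary family gives a stationary shield. At unreachable states where the rule is undefined, it may act arbitrarily. ∎

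### B.4 The proof of Proposition 3.6

Fix $i$ and a $\Lambda$-Lipschitz $f:\mathcal S^i\to[0,1]$. Set $V_0(s)=f(s^i)$, and define
$$Q_k(s,a)=\sup_{\tilde s,\tilde a}\max_wV_{k-1}\big(F(\tilde s,\tilde a,w)\big),\qquad V_k(s)=\mathbb E_{a\sim\pi(\cdot|s)}Q_k(s,a).$$
The supremum is over pairs $(\tilde s,\tilde a)$ that agree with $(s,a)$ on $\mathcal N^i_r$. The nominal version replaces $\max_w$ by $\mathbb E_{w\sim\nu}$. These functions take values in $[0,1]$. They depend only on the actions in $\mathcal N^i_r$ and the states in $\mathcal N^i_{r+\kappa_0}$.

Let $k\le\tau$. Run the true process under $\pi$ and $\nu$ until time $\tau-k$, and start a virtual process from any state $s^\circ$. In each of the next $k$ periods, with true state $s$ and virtual state $s'$, proceed as follows.

1. Draw $(a,a')$ from the coupling in Assumption 2.2.
2. Choose $(\tilde s,\tilde a,w)$ attaining the current $Q$-value at $(s',a')$ to within $\epsilon'>0$. In the nominal version, choose only $(\tilde s,\tilde a)$ and then draw $w\sim\nu$.
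3. Move the true state to $F(s,a,w)$ and the virtual state to $F(\tilde s,\tilde a,w)$.

Given the whole past, $a$ has law $\pi(\cdot|s)$. So the true process follows $\pi$ under some disturbance rule, which is the nominal rule in the nominal version. By construction, $V_k(s^\circ)\le\mathbb Ef(s'^i_\tau)+k\epsilon'$.

For every $j$,
$$\delta\big(F^j(s',a',w),F^j(\tilde s,\tilde a,w)\big)\le\xi e^{-\beta(r-d(i,j))}.$$
This follows from Assumption 2.1 when $d(i,j)\le r$, and from $\delta\le1\le\xi$ otherwise.

Let $\mathcal E_l=\max_je^{-\beta d(i,j)}\,\mathbb E\delta(s^j,s'^j)$ after $l$ coupled periods. Assumption 2.2 and the triangle inequalities for $\delta$ and $d$ give $\mathcal E_{l+1}\le\zeta\mathcal E_l+\xi e^{-\beta r}$. Therefore
$$V_k(s^\circ)\le\mathbb Ef(s^i_\tau)+\Lambda\Big(\zeta^k\mathcal E_0+\xi e^{-\beta r}\sum_{l<k}\zeta^l\Big)+k\epsilon'.\tag{13}$$

For $\tau\le T$, take $k=\tau$ and $s^\circ=s_0$, so that $\mathcal E_0=0$. For $\tau>T$, take $k=T$ and arbitrary $s^\circ$, so that $\mathcal E_0\le1$. In both cases, (6) bounds the middle term of (13) by $p$. The number $\epsilon'$ is arbitrary.

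Use $V_{\tau-t}$ and $Q_{\tau-t}$ as the critic during the window, with terminal value $V_0$ and zero afterwards. For $f=C^i$ in the worst-case version, (1) and (13) bound the starting value by $2p$. The constant $2p$ can therefore be used before the window. In the nominal version, use the constant $\sup_sV_T(s)$ before the window. This proves both assertions. ∎

For Remark 3.8, only the case $\mathcal E_0=0$ is needed. Give the requirements with $\tau>T$ no violating histories and the constant critic $2p$. The next proof then applies for $t\le T$.

### B.5 The proof of Theorem 3.7

Since $\theta\le1$, we have $2p\le1/(2e^2)$. Thus $\varepsilon\in(0,1)$ and $(2p)^{1-\varepsilon}=2ep$.

Apply Lemma A.1(iii) with $M=2Tn_{2r}$ and $\bar p=2ep$, for which $e\bar pM=\theta\le1$. It shows that the constant vector $(2p)^{1-\varepsilon}$ is admissible on every finite set, and that
$$\Phi_{\Gamma[u],S}\big((2p)^{1-\varepsilon}\big)\le4^\theta\le1+3\theta.$$
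Proposition 3.6 and Theorem 3.5 now give (a) for $t\ge1$. At $t=0$, it follows from (1).

For each $f$ in Proposition 3.6 and $t\ge1$, inequality (5) gives
$$\mathbb E_{\hat\pi,\nu}f(s^i_t)\le V(h_0)(1+3\theta)\le\mathbb E_{\pi,\nu}f(s^i_t)+p+3\theta.$$
Since $p\le\theta$, taking $f=R^i$ and $f=1-R^i$ proves (b). ∎

### B.6 Network decompositions

On a $d$-dimensional grid, take cubes of side $b$ and color each by the parities of its position. This gives $\chi=2^d$ and $L(b)=db$. With $r,T=O(\log(1/p))$, equation (4) gives $\kappa=O(\log^3(1/p))$.

By definition, a class of graphs has *finite asymptotic dimension* if one $\chi$ and one function $L(\cdot)$ work for all its members. This holds for every proper minor-closed class [22] and every class with a uniform polynomial growth bound [23].

For an arbitrary graph, use ball carving [24]. To form a color class, let $X$ be the set of uncolored agents. Pick $i\in X$ and the least $k\ge0$ with
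$$|X\cap\mathcal N^i_{(k+1)b}|\le2\,|X\cap\mathcal N^i_{kb}|.$$
Then $k\le\log_2n$. Make $X\cap\mathcal N^i_{kb}$ a cluster, remove $\mathcal N^i_{(k+1)b}$ from $X$, and repeat until $X$ is empty. Each color covers at least half of the remaining agents. So $\chi=\lfloor\log_2n\rfloor+1$ and $L(b)=2b\log_2n$ suffice, and (4) gives $\kappa=O(\log^3n)$.

## C Supplementary materials for Section 4

### C.1 The proof of Proposition 4.1

Put $M=2T\Delta^2$ and $\lambda=4(\bar y-1)/(\Delta\mu)$. With $k\le T$ periods remaining, define
$$V_k=2\cosh(\lambda\rho^ky^i)\,\exp\Big(-\lambda\bar y+\frac{\lambda^2\Delta}{8}\sum_{l<k}\rho^{2l}\Big).$$
Let $Q_k$ be $V_{k-1}$ evaluated at the next value of $y^i$. Hoeffding's lemma gives (2), and $V_0\ge1$ when $|y^i|\ge\bar y$.

On every history, $|y^i|\le\Delta\mu$, so $\rho^T|y^i|\le1$. Also $y_0^i=0$. Hence the critic starts its window at a value of at most
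$$2\exp\Big(-\lambda(\bar y-1)+\frac{\lambda^2\Delta\mu}8\Big)=2\exp\Big(-\frac{2(\bar y-1)^2}{\Delta\mu}\Big)=\frac1{8M^2}=:p.$$
This gives a $(1,T,p)$-local family with $|\Gamma[u]|\le M$ and $\sqrt p\le1/(eM)$. Lemma A.1(iii) and Theorem 3.5 apply. ∎

### C.2 The proof of Proposition 4.2

**The game.** Fix $k\ge2$. There are arbitrarily large $(2k-1)$-regular bipartite graphs of girth $\Omega(\log n)$, obtained as bipartite double covers of the graphs in [27]. Call the two sides black and white.

A disturbance is a set of *active* edges. An agent's state consists of a flag and a list of incident edges. Initially all flags are zero and all lists are empty. Each black agent orients all its edges, uniformly at random under $\pi$. White agents have one action. An agent's next flag is one if its current list has at least $k$ edges and all of them point toward it. Its next list consists of its incident active edges. The cost is the flag, so (1) holds with $p=2^{-k}$.

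Let $\delta=1$ when lists differ and $\delta=1/2$ when only flags differ. Then $\Lambda=2$. Assumption 2.1 holds with $\xi=1$ and any $\beta$. Assumption 2.2 holds with $W=\frac12I$, using identical actions. Condition (6) holds for $r=1$, $T=k+2$ and large $\beta$. Finally, $\theta=O(k^32^{-k})\le\theta_0$ for large $k$.

**Reduction.** Call an orientation of the active edges *valid* if every vertex with at least $k$ active edges has an outgoing one. Let $E_l(x)$ be the set of edges with an endpoint within distance $l$ of $x$. A *rule of radius $l$* lets each vertex $x$ on one side orient its active edges as a function of the active edges in $E_l(x)$.

Consider a safe shield in period 1. There are finitely many inputs $w_0$, so its random numbers can be fixed to work for all of them. This gives an always valid rule of radius $\kappa$. We show that none exists when the girth exceeds $2\kappa+5$. The argument is the round elimination of Balliu et al. [21], who treat $k=3$.

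**Reducing the radius.** Given an always valid rule of radius $1\le l\le\kappa$, define a rule of radius $l-1$ for the other side. Vertex $y$ directs an active edge $xy$ toward itself exactly when the old rule does so on some input that agrees with the actual one on $E_{l-1}(y)$. Vertices on the old side keep their outgoing edges.

Suppose that $y$ has at least $k$ active edges and that the new rule directs them all inward. By the girth bound, the sets $E_l(x)\setminus E_{l-1}(y)$ are disjoint for distinct neighbors $x$ of $y$. The witnessing inputs can therefore be combined into one input on which the old rule fails at $y$. So the new rule is always valid.

**Radius zero.** Call an edge *usable* if its deciding endpoint directs it outward on some input in which it is active. A deciding vertex has at most $k-1$ unusable edges, since otherwise activating just $k$ of them would defeat the rule. It therefore has at least $k$ usable edges.

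The two sides have equal size, so some vertex $y$ on the other side has $k$ usable edges. Their deciding endpoints see disjoint sets of edges. Give each endpoint its witnessing input, and deactivate the other edges of $y$. The rule fails at $y$, a contradiction. Hence $2\kappa+5$ is at least the girth. ∎

## D Limitations

Constraint (1) covers every disturbance rule and every period, so it is stronger than a nominal discounted constraint. When some disturbances cause unavoidable harm, Theorem 3.2 can still be applied to conditional requirements, such as safety whenever few nearby packets are lost.

The shield needs valid critics. Proposition 3.6 computes them from a model, and we give no sample complexity for learning them.

On bounded-degree networks of finite asymptotic dimension, the work per agent and period is independent of $n$ and of the horizon, given the critics. However, direct evaluation of $q_{S_P}$ is exponential in $|S_P|$, and the constants in (4) are large. We report no experiments. The gap between $\log n$ and $\log^3n$ on arbitrary networks remains open.
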